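# Maximum Likelihood Learns Mixtures of Random Utility Models with Features Whenever They Can Be Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

In a mixture of random utility models (RUMs) with features, every agent has her own features and reports one incomplete preference. We determine the feature sequences from which such a mixture can be learned. We assume bounded features and parameters, and allow any number of components and any analytic RUM, including Plackett-Luce (PL) and probit. We prove that the Kullback-Leibler error of the maximum likelihood estimator (MLE), *summed* over all $n$ agents, is bounded in probability by a constant that does not depend on $n$, the features or the ground truth. Consequently, the MLE is consistent if and only if some estimator is, and this happens if and only if every two distinct mixtures can be told apart.

The proof rests on a new theorem: after normalization, an analytic family of functions has polynomial covering numbers under every design, with one constant for all designs. The theorem also shows that Wu's 1981 necessary condition for consistency in nonlinear regression is sufficient for weak consistency of least squares whenever the regression function is analytic and the domains are compact. For mixtures of PLs with top-$l$ orders, we derive explicit conditions on the features and the optimal rate.

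## 1 Introduction

Random utility models explain a ranking as the result of sorting noisy utilities. Three extensions of them are in common use. *Features* make the utilities depend on the agent and the alternative [McFadden, 1973]. *Incomplete preferences* let an agent reveal only part of her ranking. *Mixtures* let the population contain several types of agents [Tkachenko and Lauw, 2016].

Zhao, Liu and Xia [2022] began the theory of models with all three extensions, and asked when and how they can be learned. In their setting the features are given numbers that need not follow any distribution, and no agent need be observed twice. They studied identifiability through a rank condition, and bounded the error of the MLE for a single PL component.

In this setting identifiability does not imply that learning is possible, because infinitely many agents may carry only a finite amount of information. For mixtures there is a second difficulty. The log likelihood is not concave, the Fisher information can be singular, and information about different aspects of the parameter can grow at unrelated speeds. A wrong parameter might therefore win by fitting the noise of many agents, while only a few agents testify against it. This leads to our question. **For exactly which feature sequences can a mixture of RUMs be learned from one incomplete preference per agent, and does the MLE learn it?**

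**Our Contributions.** We answer both parts for bounded features and parameters.

**Consistency and optimality of MLE.** Theorem 1 bounds the possible gain from fitting noise by a constant, simultaneously for all feature matrices. Hence the obvious necessary condition for learning, that distinct mixtures have infinite divergence, is also sufficient, and the MLE succeeds under it (Theorem 2). On every finite feature matrix, the MLE matches the best two-point tests up to a constant factor in the amount of data (Corollary 1). These results hold for all analytic models with finitely many outcomes. They follow from a theorem on analytic functions (Theorem 3), and they fail for $C^\infty$ models (Example 2).

**Explicit results for PL.** For $k$ components and orders of length at least $2k-1$, we express the condition through tensor powers of the features (Theorem 4). For orders of any length, we obtain the optimal rate $n^{-1/(4k-2)}$ under well-spread features, and additional agents with arbitrary features cannot spoil it (Theorem 5). We also give a bound that is linear in the number of parameters and free of the number of alternatives, at the price of a term $\ln\ln n$ (Theorem 6).

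| | non-concave models | features | condition for consistency |
|---|---|---|---|
| **This work** | ✓ | any bounded sequence | divergence, which is necessary |
| Zhao, Liu and Xia [2022] | | any bounded sequence | $\sqrt n\,\lambda_{\min}\to\infty$ for the averaged Hessian |
| Chen et al. [1999] | | any bounded sequence | least eigenvalue of the Gram matrix diverges |
| Wu [1981] | ✓ | any sequence | divergence and further growth conditions |
| Pronzato [2009] | ✓ | finitely many values | divergence |
| Watanabe [2009] | ✓ | i.i.d. | identifiability |
| Covering the parameter space | ✓ | any bounded sequence | divergence faster than $\ln n$ |

*Table 1: Consistency results for maximum likelihood and least squares.*

**Related Work and Discussions.** Table 1 lists the closest results. Work on mixtures of PLs has concentrated on identifiability and algorithms [Zhao, Piech and Xia, 2016; Zhao and Xia, 2019; Zhang et al., 2022; Li et al., 2026]. Liu et al. [2026] study ranking with covariates for a single component.

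For linear regression, the exact condition for consistency is classical [Lai et al., 1979]. Wu [1981] proved that its nonlinear analogue is necessary, and that it is sufficient when the parameter space is finite. Pronzato [2009] proved sufficiency for weak consistency when the design space is finite. When both are infinite, the results we know assume extra growth or entropy conditions on the design [Wu, 1981; Pollard and Radchenko, 2006]. We show that an analytic model needs none.

It is well known that local entropy controls the MLE [van de Geer, 2000]. Gassiat and van Handel [2014] bounded it for location mixtures by studying normalized differences of densities, as we do, and Doss et al. [2023] obtained uniform bounds for Gaussian mixtures. Watanabe [2009] treats general analytic models by resolution of singularities, for a fixed i.i.d. distribution. The new feature of Theorem 3 is uniformity over all designs. Its proof combines a preparation device of Denef and van den Dries [1988] with an induction through exterior powers. Other borrowed tools are credited where they are used.

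## 2 Preliminaries

There are $m$ alternatives $a_1,\dots,a_m$. Agent $j$ has a feature matrix $X_j=[x_{j1},\dots,x_{jm}]\in\mathbb R^{d\times m}$. As in Zhao, Liu and Xia [2022], let
$$\mathrm{norm}(X_j)=[x_{j2}-x_{j1},\dots,x_{jm}-x_{j1}],\qquad \mathrm{Norm}(\mathcal X)=[\mathrm{norm}(X_1),\dots,\mathrm{norm}(X_n)].$$
A function is *analytic* on a compact set if it is real-analytic on a neighborhood of that set.

**Definition 1 (Analytic RUM).** A RUM adds random noise to a utility vector $u\in\mathbb R^m$ and sorts the result. It is *analytic* if the probability $\Pr(R\mid u)$ of each linear order $R$ is a positive real-analytic function of $u$.

PL is analytic, since it gives the top-$l$ order $a_{i_1}\succ\dots\succ a_{i_l}\succ\text{others}$ the probability $\prod_{s\le l}\big(e^{u_{i_s}}/\sum_{i\notin\{i_1,\dots,i_{s-1}\}}e^{u_i}\big)$. Independent Gaussian, logistic and Student noise also give analytic RUMs. Indeed, $\Pr(R\mid u)$ is the integral of $\prod_i f_i(t_i-u_i)$ over a fixed cone, and these densities $f_i$ extend holomorphically to a strip, with an integrable bound.

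**Definition 2 ($k$-$\mathrm{RUM}_{\mathcal X}$ with incomplete preferences).** Fix a closed ball $\mathcal B\subset\mathbb R^d$ centered at $0$, and a compact set $Y$ that contains all the $X_j$. A parameter $\theta$ consists of mixing coefficients $\alpha_1,\dots,\alpha_k\ge0$ with sum $1$ and vectors $\beta^{(1)},\dots,\beta^{(k)}\in\mathcal B$. A *report* $o$ is a nonempty set of linear orders. Put
$$g_o(\theta,X)=\sum_{r=1}^k\alpha_r\sum_{R\in o}\Pr(R\mid X^\top\beta^{(r)}).$$
Agent $j$ reports $o$ with probability $\phi_{j,o}\,g_o(\theta,X_j)$, where $\phi_{j,o}\ge0$ and $\sum_{o\ni R}\phi_{j,o}=1$ for every $R$.

This covers top-$l$ orders, choices, pairwise comparisons and orders on subsets, and the format may vary across agents. The model $k$-$\mathrm{PL}_{\mathcal X}$-TO of Zhao, Liu and Xia is the PL case in which $\phi_{j,o}=\phi_l$ for every top-$l$ order $o$, where $1\le l\le m-1$.

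Let $G_\theta=\sum_r\alpha_r\delta_{\beta^{(r)}}$. We measure error by the 1-Wasserstein distance $W(\theta,\theta')$ between $G_\theta$ and $G_{\theta'}$. This ignores label switching, and $k$ need only be an upper bound on the number of components.

Our general results use only the following structure.

**Definition 3 (Analytic model).** An analytic model consists of compact subsets $\Theta$ and $Y$ of Euclidean spaces and finitely many positive analytic functions $g_o$ on $\Theta\times Y$. An agent is given by $X_j\in Y$ and numbers $\phi_{j,o}\ge0$ with $\sum_o\phi_{j,o}g_o(\theta,X_j)=1$ for all $\theta$. Agents report independently, and $O_j=o$ with probability $\phi_{j,o}g_o(\theta,X_j)$.

This also allows feature-dependent mixing coefficients and nonlinear analytic utilities. For a general analytic model, $W$ denotes any continuous pseudometric on $\Theta$.

An MLE $\hat\theta_n$ is any maximizer over $\Theta$ of $LL_n(\theta)=\sum_{j\le n}\ln g_{O_j}(\theta,X_j)$. Computing it does not require $\phi$. An estimator is *consistent* if its $W$-error tends to $0$ in probability under every parameter.

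Let $K_n(\theta,\theta')$ be the Kullback-Leibler divergence between the laws of $(O_1,\dots,O_n)$ under $\theta$ and $\theta'$. With $\ell=\ln\big(g_o(\theta',X_j)/g_o(\theta,X_j)\big)$, agent $j$ contributes $\sum_o\phi_{j,o}g_o(\theta,X_j)(e^\ell-1-\ell)$. Since the $g_o$ are bounded above and away from $0$,
$$K_n(\theta,\theta')\asymp\sum_{j\le n}\sum_o\phi_{j,o}\big(g_o(\theta,X_j)-g_o(\theta',X_j)\big)^2,\tag{1}$$
with constants that depend only on the model.

**Example 1.** Full row rank of $\mathrm{Norm}(\mathcal X)$ does not make learning possible.

(a) Let $k=d=1$, $m=2$, $x_{j1}=1/j$ and $x_{j2}=0$. The PL model is identifiable, but $K_n$ is bounded by (1). So no estimator is consistent.

(b) Let $k=d=2$, with any $m$. Put $x_{j1}=(1,0)$ for odd $j$, $x_{j1}=(0,1)$ for even $j$, and $x_{ji}=0$ for $i\ge2$. Every agent has the same distribution under the uniform mixture on $\{(0,0),(c,c)\}$ as under the uniform mixture on $\{(0,c),(c,0)\}$. Labels can thus switch from one agent to another, as is known for mixtures of regressions [Hennig, 2000]. In particular, Corollary 2 of Zhao, Liu and Xia [2022] does not hold for all parameters. $\Box$

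## 3 MLE of $k$-$\mathrm{RUM}_{\mathcal X}$ and Its Consistency

Our main theorem assumes nothing about the features except that they lie in $Y$. In particular, it does not assume identifiability. All proofs are in Appendix A.

**Theorem 1.** *For every analytic model there is a constant $C$ with the following property. For any $n$, any $n$ agents, any ground truth $\theta_0$ and any $t\ge0$, with probability at least $1-e^{-t}$,*
$$LL_n(\theta)-LL_n(\theta_0)\le-\tfrac12K_n(\theta_0,\theta)+C(1+t)\qquad\text{for all }\theta\in\Theta.\tag{2}$$
*On this event, $K_n(\theta_0,\hat\theta_n)\le2C(1+t)$.*

Covering $\Theta$ by a fine grid gives (2) with an additional term of order $\ln n$. The divergence can grow arbitrarily slowly, so no bound that grows with $n$ yields the next theorem.

**Theorem 2.** *For any analytic model and any infinite sequence of agents, the following are equivalent.*

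1. *Some estimator is consistent.*
2. *$K_n(\theta,\theta')\to\infty$ whenever $W(\theta,\theta')>0$.*
3. *The MLE is consistent, uniformly over the ground truth.*

*Moreover, the MLE converges in probability at any single $\theta_0$ such that $K_n(\theta_0,\theta')\to\infty$ whenever $W(\theta_0,\theta')>0$.*

For finitely many agents, the MLE competes even with tests that are told the two candidate parameters in advance.

**Corollary 1.** *Fix $n$ agents, a ground truth $\theta_0$ and a set $E\subset\Theta$. Suppose that each $\theta\in E$ can be tested against $\theta_0$ with both error probabilities at most $\delta\le1/3$. Then $\Pr(\hat\theta_n\in E)\le e\,(4\delta)^{1/(2C)}$. If every agent is replaced by $T$ independent copies, the MLE lies in $E$ with probability at most $e^{1-T/(9C)}$.*

For example, suppose that some estimator has error below $\epsilon$ with probability $2/3$ under every parameter. It provides such tests for $E=\{\theta:W(\theta,\theta_0)\ge2\epsilon\}$. So the MLE has error below $2\epsilon$, with high probability, from a constant number of copies of the same feature matrix.

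We now state the geometric fact behind these results. For a map $F$ into $\mathbb R^n$, define its set of *directions* by
$$\mathrm{Dir}(F)=\{F(\theta)/\|F(\theta)\|_2:\ F(\theta)\ne0\}.$$

**Theorem 3.** *Let $f$ be analytic on a product $\Theta\times Y$ of compact sets. There is a constant $D$ such that for all $n$, all $y_1,\dots,y_n\in Y$ and all $w_1,\dots,w_n\in\mathbb R$, the map $F(\theta)=(w_jf(\theta,y_j))_{j\le n}$ satisfies:*

*(i) for every $0<\epsilon\le1$, the set $\mathrm{Dir}(F)$ is covered by at most $(3/\epsilon)^D$ balls of radius $\epsilon$;*

*(ii) $\sum_{j}\sup_{v\in\mathrm{Dir}(F)}v_j^2\le D$.*

The sum in (ii) is the total sensitivity of Langberg and Schulman [2010]. Both claims are immediate if the functions $f(\theta,\cdot)$ span a finite-dimensional space. In general they do not, and the normalization magnifies terms of arbitrarily small size. Analyticity cannot be weakened to smoothness.

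**Example 2.** Let $\chi_1,\chi_2,\dots$ be smooth functions with values in $[0,1]$ and disjoint supports in $(1/2,1)$, with $\chi_i(y_i)=1$. For $\theta\in[0,1]$, an agent with features $(s,y)\in[0,1]^2$ prefers $a_1$ to $a_2$ with probability
$$\tfrac12+\tfrac18s\theta+\sum_i\epsilon_i\chi_i(\theta)\chi_i(y).$$
Here $0<\epsilon_i\le1/8$, and $\epsilon_i\to0$ so fast that the sum is $C^\infty$. Let $\theta_0=0$.

We add agents in stages. A stage starts with one agent with features $(1,0)$. Let $n'$ be the number of agents at that moment. Their total log likelihood ratio lies in $(-n',n')$ for every $\theta$. Next, for many unused indices $i$, add a group of $\lceil\epsilon_i^{-2}\rceil$ agents with features $(0,y_i)$.

At $\theta=y_i$, the log likelihood ratio of group $i$ converges in law to $N(-2,4)$ as $i\to\infty$, and the other new groups contribute $0$. All new groups contribute $0$ when $\theta\le1/2$. The groups are independent, so with enough of them one ratio exceeds $2n'$ with probability at least $1/2$. The MLE then exceeds $1/2$. It is therefore inconsistent, although the agents with features $(1,0)$ give a consistent estimator. $\Box$

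Theorem 3 also applies outside preference learning.

**Corollary 2.** *Let $f$ be analytic on a compact set $\Theta\times Y$. Suppose we observe $f(\theta_0,y_j)+e_j$, where the $e_j$ are independent with mean $0$ and variance at most $\sigma^2$. Any least squares estimator satisfies*
$$\mathbb E\sum_{j\le n}\big(f(\hat\theta_n,y_j)-f(\theta_0,y_j)\big)^2\le C\sigma^2,$$
*where $C$ depends only on $f,\Theta,Y$. Hence $\hat\theta_n\to\theta_0$ in probability under Wu's condition that $\sum_j(f(\theta,y_j)-f(\theta_0,y_j))^2=\infty$ for all $\theta\ne\theta_0$.*

## 4 Explicit Conditions and Rates for $k$-$\mathrm{PL}_{\mathcal X}$-TO

When orders are long enough, condition 2 of Theorem 2 can be read from the features. Write $A_j=\mathrm{norm}(X_j)^\top$.

**Theorem 4.** *In $k$-$\mathrm{PL}_{\mathcal X}$-TO, suppose that $\phi_l>0$ for some $l\ge2k-1$. Then*
$$K_n(\theta,\theta')\asymp\sum_{j\le n}\sum_{r=1}^{2k-1}\Big\|\int(A_j\beta)^{\otimes r}\,d(G_\theta-G_{\theta'})(\beta)\Big\|_2^2,\tag{3}$$
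*with constants independent of $n$, the features and the parameters. Thus the MLE is consistent if and only if the right side diverges whenever $G_\theta\ne G_{\theta'}$.*

For $k=1$, this says that the least eigenvalue of $\mathrm{Norm}(\mathcal X)\mathrm{Norm}(\mathcal X)^\top$ diverges. There is also a closed form for $k=2$.

**Corollary 3.** *Suppose that $\phi_l>0$ for some $l\ge3$. Then $2$-$\mathrm{PL}_{\mathcal X}$-TO can be learned consistently, by the MLE or by any method, if and only if for all nonzero $u,v\in\mathbb R^d$,*
$$\sum_j\|A_ju\|^2\|A_jv\|^2=\infty\qquad\text{and}\qquad\sum_j\|A_ju\|^6=\infty.$$

Shorter orders do not identify all mixtures without features [Zhao and Xia, 2019]. With varied features, even top-$1$ orders give the optimal rate.

**Theorem 5.** *Consider $k$-$\mathrm{PL}_{\mathcal X}$-TO with $m\ge3$ and any $\phi$. Let $U\subset Y$ be a nonempty open subset of $\mathbb R^{d\times m}$. There are finitely many open balls in $U$ and a constant $C'$ such that the following holds. If each ball contains the features of at least $n_0\ge1$ agents, then with probability at least $1-e^{-t}$,*
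$$W(\hat\theta_n,\theta_0)\le C'\Big(\frac{1+t}{n_0}\Big)^{1/(4k-2)}.$$
*On every feature matrix, every estimator has worst-case expected error $\Omega(n^{-1/(4k-2)})$.*

For i.i.d. features with a positive density on $U$, $n_0$ has order $n$ and the two bounds match. The exponent is the one found by Heinrich and Kahn [2018] for mixtures without features. The upper bound does not involve $n$. So the MLE is consistent for any bounded feature sequence that is dense in some open set, however rarely it visits that set.

Our proof of Theorem 1 gives no numerical value for $C$. The last theorem makes the dependence on the size of the model explicit.

**Theorem 6.** *In $k$-$\mathrm{PL}_{\mathcal X}$-TO, suppose that all orders have length at most $l$, and that $|\beta\cdot x_{ji}|\le M$ for all $\beta\in\mathcal B$ and all $j,i$, where $M\ge1$. Then (2) holds with $C(1+t)$ replaced by*
$$C_0\,lM\big(kd\,(lM+\ln\ln(3n))+t\big),$$
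*where $C_0$ is an absolute constant.*

## 5 Summary and Future Work

For bounded features and parameters, we characterized when mixtures of analytic RUMs can be learned from one incomplete preference per agent, and showed that the MLE succeeds in all these cases. We do not treat unbounded or adaptively chosen features, almost sure convergence, or the cost of computing the MLE. We also leave open whether, for PL, the constant in Theorem 1 can be taken linear in $d$.

## A Proofs

### A.1 Useful Lemmas

Call a function $f$ on a product $\Theta\times Y$ *tame* if it satisfies the conclusion of Theorem 3 for some $D$. Tameness passes to subsets of $\Theta$ and $Y$. To prove (i), it suffices to find a cover by $O(\epsilon^{-O(1)})$ balls of radius $O(\epsilon)$, with constants independent of $n$, the $y_j$ and the $w_j$.

**Lemma 1.**

*(a) If $\Theta$ or $Y$ is a finite union of sets over each of which $f$ is tame, then $f$ is tame.*

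*(b) If $g$ is tame on $\Theta\times Y'$, then $\lambda(y)\,g(\theta,\iota(y))$ is tame for arbitrary maps $\lambda:Y\to\mathbb R$ and $\iota:Y\to Y'$.*

*(c) Let $\Theta\subset\mathbb R^p$ be bounded and $g$ tame. If $U>0$ and $\ln U(\cdot,y)$ is $L$-Lipschitz for every $y$, then $Ug$ is tame.*

*(d) Let $g_0,\dots,g_r$ be functions on $\Theta\times Y$. Suppose that for each nonempty $I\subset\{0,\dots,r\}$, the minor $\det\big(g_i(\theta,y_s)\big)_{i\in I,\,s\le|I|}$ is tame on $\Theta\times Y^{|I|}$. Then $\sum_ic_ig_i(\theta,y)$ is tame, with parameter $(\theta,c)\in\Theta\times\mathbb R^{r+1}$.*

*Proof.* (a) A union in $\Theta$ gives a union of direction sets. For a union in $Y$, split the coordinates into the corresponding $s$ blocks. Every direction has the form $(\lambda_1v^{(1)},\dots,\lambda_sv^{(s)})$, where $\lambda_i\in[0,1]$ and $v^{(i)}$ is zero or a direction of block $i$. Taking a product of covers proves (i), and the bounds in (ii) add.

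(b) Absorb $\lambda(y_j)$ into $w_j$.

(c) Let $F$ be the vector map of $Ug$. For $\theta_1\in\Theta$, let $F^1$ be the vector map of $g$ with weights $w_jU(\theta_1,y_j)$. Then $F_j(\theta)=e^{\delta_j}F^1_j(\theta)$ with $|\delta_j|\le L\|\theta-\theta_1\|$. If $\|\theta-\theta_1\|\le\epsilon$, the directions of $F(\theta)$ and $F^1(\theta)$ differ by $O(\epsilon)$. Letting $\theta_1$ run through an $\epsilon$-net of $\Theta$ proves (i). For (ii), use a single $\theta_1$. The squared coordinates of the two directions differ by a factor of at most $e^{4L\,\mathrm{diam}\,\Theta}$.

(d) Let $F^i(\theta)=(w_jg_i(\theta,y_j))_j$, and let $V(\theta)$ be the span of $F^0(\theta),\dots,F^r(\theta)$. Each direction is a unit vector in some $V(\theta)$. There are fewer than $2^{r+1}$ sets $I$, so we may fix $I$ and consider only those $\theta$ for which $(F^i(\theta))_{i\in I}$ is a basis of $V(\theta)$.

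Let $\omega(\theta)$ be $\bigwedge_{i\in I}F^i(\theta)$ divided by its norm. Before normalization, its coordinate indexed by a set $J$ of $|I|$ indices is
$$\Big(\prod_{j\in J}w_j\Big)\det\big(g_i(\theta,y_j)\big)_{i\in I,\,j\in J}.$$
So the $\omega(\theta)$ are directions of a tame function, and they satisfy (i) and (ii).

For a unit vector $v\in V(\theta)$ we have $v\wedge\omega(\theta)=0$. Therefore
$$\mathrm{dist}(v,V(\theta'))=\|v\wedge\omega(\theta')\|=\|v\wedge(\omega(\theta')-\omega(\theta))\|\le\|\omega(\theta')-\omega(\theta)\|.$$
Choose an $\epsilon$-net among the $\omega(\theta')$, and for each of its members an $\epsilon$-net of the unit ball of $V(\theta')$. This proves (i).

Finally, $v_j^2$ is at most the squared length of the projection of the $j$th coordinate vector onto $V(\theta)$. That squared length is $\sum_{J\ni j}\omega_J(\theta)^2$. Hence $\sum_j\sup v_j^2\le|I|\sum_J\sup_\theta\omega_J(\theta)^2$, which proves (ii). $\Box$

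We use Dudley's inequality in the following form [Vershynin, 2018, Theorem 8.1.6]. Suppose a set of unit vectors satisfies (i) with $D\ge1$. Let $\varsigma$ be a vector of independent random signs, and let $Z$ be the supremum of $|\langle\varsigma,v\rangle|$ over the set. Then $\Pr\big(Z>c_1(\sqrt D+s)\big)\le2e^{-s^2}$ for all $s\ge0$, where $c_1\ge1$ is an absolute constant. Integrating gives
$$\mathbb E\exp\big(Z^2/(4c_1^2)\big)\le3e^{D/2},\qquad \mathbb EZ^2=O(D).\tag{4}$$

The next lemma uses the offset symmetrization of Liang et al. [2015].

**Lemma 2.** *Let $\ell_j(\theta)=\ln\big(g_{O_j}(\theta,X_j)/g_{O_j}(\theta_0,X_j)\big)$, and suppose that $|\ell_j|\le H$. Put $\gamma=1/(8(2+H))$ and $\psi_j=\ell_j+2\gamma\ell_j^2$. Suppose that for every realization of the reports there is a map $F:\Theta\to\mathbb R^n$ with $|F_j-\psi_j|\le1/n$ that satisfies (i), for a fixed $D\ge1$. Then, with probability at least $1-e^{-t}$, (2) holds with $C(1+t)$ replaced by $c_2(2+H)(D+t)$, where $c_2$ is absolute.*

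*Proof.* Let $\kappa_j=-\mathbb E\ell_j$, so that $K_n=\sum_j\kappa_j$. We have $\mathbb Ee^{\ell_j}=1$, and $e^x-1-x\ge x^2/(2+H)$ for $x\ge-H$. Hence $\kappa_j\ge8\gamma\,\mathbb E\ell_j^2$. Also $\psi_j^2\le2\ell_j^2$. It follows that
$$\begin{aligned}\ell_j+\tfrac12\kappa_j&\le\ell_j-\mathbb E\ell_j-4\gamma\mathbb E\ell_j^2\\&=\psi_j-\mathbb E\psi_j-2\gamma(\ell_j^2+\mathbb E\ell_j^2)\\&\le\psi_j-\mathbb E\psi_j-\gamma(\psi_j^2+\mathbb E\psi_j^2).\end{aligned}$$

We must bound $S=\sup_\theta\sum_j(\ell_j+\kappa_j/2)$. Let $\psi_j'$ be computed from an independent copy of the reports. Apply Jensen's inequality, exchange each report with its copy according to a random sign, and apply Cauchy-Schwarz. For $\eta>0$ this gives
$$\mathbb Ee^{\eta S}\le\mathbb E\exp\Big(\eta\sup_\theta\sum_j\big[\varsigma_j(\psi_j-\psi_j')-\gamma(\psi_j^2+\psi_j'^2)\big]\Big)\le\mathbb Ee^{2\eta S'},$$
where $S'=\sup_\theta\sum_j(\varsigma_j\psi_j-\gamma\psi_j^2)$.

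Condition on the reports. Replacing $\psi$ by $F$ changes $S'$ by at most $2$. With $Z$ defined from $\mathrm{Dir}(F)$,
$$S'\le2+\sup_\theta\big(Z\|F(\theta)\|-\gamma\|F(\theta)\|^2\big)\le2+Z^2/(4\gamma).$$
For $\eta=\gamma/(2c_1^2)$, (4) gives $\mathbb Ee^{\eta S}\le3e^{1+D/2}$. Markov's inequality finishes the proof. $\Box$

### A.2 Proof of Theorem 3

Let $\Theta\subset\mathbb R^p$. We use induction on $p$, for all $Y$ of all dimensions at once. For $p=0$ there is at most one direction, and the claim is clear.

Let $p\ge1$. It suffices to prove tameness on a product neighborhood of each point. Indeed, for fixed $\theta_*$, finitely many such neighborhoods cover $\{\theta_*\}\times Y$. By Lemma 1(a), $f$ is then tame on $\Theta_*\times Y$ for some neighborhood $\Theta_*$ of $\theta_*$. Finitely many of these cover $\Theta$, and Lemma 1(a) applies again. We translate the point in question to $(0,0)$.

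**Case 1: $f(\cdot,0)$ does not vanish identically near $0$.** After a linear change of $\theta=(\theta',\theta_p)$, the function $\theta_p\mapsto f(0,\theta_p,0)$ has finite order $r\ge0$ at $0$. By the Weierstrass preparation theorem, on a small closed box around $(0,0)$,
$$f(\theta,y)=\pm U(\theta,y)\sum_{i=0}^r\theta_p^i\,g_i(\theta',y),$$
where $U>0$ and the $g_i$ are analytic. Each minor in Lemma 1(d) is an analytic function of $\theta'\in\mathbb R^{p-1}$ and of several copies of $y$. It is tame by the induction hypothesis. Lemma 1(d), with $c_i=\theta_p^i$, shows that the sum is tame. Lemma 1(c) then shows that $f$ is tame.

**Case 2: the general case.** We reduce to Case 1 by the device of Denef and van den Dries [1988]. We may assume that $f$ is not the zero germ. Expand $f=\sum_\tau f_\tau(y)\theta^\tau$ over multi-indices $\tau$.

Rings of convergent power series are Noetherian local rings. So there is a finite set $E$ such that the $f_\tau$ with $\tau\in E$ generate the ideal of all the $f_\tau$. Let $\mathcal J$ be the ideal that they generate in the ring of convergent series in $(\theta,y)$, and let $\mathfrak m$ be the maximal ideal of that ring. Truncating the expansion shows that $f\in\mathcal J+\mathfrak m^s$ for every $s$. By Krull's intersection theorem, $f\in\mathcal J$. Thus
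$$f(\theta,y)=\sum_{\tau\in E}f_\tau(y)\,h_\tau(\theta,y)\tag{5}$$
near $(0,0)$, with analytic $h_\tau$.

For all $\tau,\tau'\in E$, replace the coefficient of $\theta^{\tau'}$ in $h_\tau$ by $1$ if $\tau=\tau'$ and by $0$ otherwise. Identity (5) remains true. The coefficient of $\theta^{\tau'}$ on the right is now $f_{\tau'}$ for $\tau'\in E$, and the other coefficients have not changed.

For $z$ in the unit sphere of $\mathbb R^E$, put
$$g(\theta,(y,z))=\sum_{\tau\in E}z_\tau h_\tau(\theta,y).$$
Its coefficient of $\theta^\tau$ is $z_\tau$ for $\tau\in E$, so $g(\cdot,(0,z))$ is never the zero germ. By Case 1, $g$ is tame near each point $(0,(0,z))$. By compactness of the sphere and Lemma 1(a), it is tame for $\theta$ and $y$ near $0$ and $z$ in the whole sphere. By (5), $f(\theta,y)=\lambda(y)\,g(\theta,(y,z(y)))$, where $\lambda(y)$ is the norm of $(f_\tau(y))_{\tau\in E}$ and $z(y)$ is a suitable unit vector. Lemma 1(b) completes the induction. $\Box$

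### A.3 Proof of Theorem 1

The function $\ell=\ln g_o(\theta,X)-\ln g_o(\theta_0,X)$ is bounded by a constant $H$ of the model. For each $o$, the function $\ell+2\gamma\ell^2$ is analytic in $\theta$ and $y=(\theta_0,X)$. By Theorem 3 and Lemma 1(a), it is tame as a function of $\theta$ and $(\theta_0,X,o)$. Hence Lemma 2 applies with $F=\psi$, and with one $D$ for all agents, reports and ground truths. This proves (2). The last claim follows from $LL_n(\hat\theta_n)\ge LL_n(\theta_0)$. $\Box$

### A.4 Proofs of Theorem 2 and Corollaries 1 and 2

Theorem 1 gives
$$\Pr\big(K_n(\theta_0,\hat\theta_n)\ge r\big)\le e^{1-r/(2C)}.\tag{6}$$
If a test between $\theta$ and $\theta'$ has both error probabilities at most $\delta\le1/2$, the Bretagnolle-Huber and Pinsker inequalities [Tsybakov, 2009, Chapter 2] give
$$K_n(\theta,\theta')\ge\max\{\ln(1/(4\delta)),\ 2(1-2\delta)^2\}.\tag{7}$$

**Theorem 2.** Clearly 3 implies 1. If $W(\theta,\theta')>0$, a consistent estimator yields tests whose errors tend to $0$. So 1 implies 2 by (7).

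Assume 2, and fix $\epsilon,r>0$. The sets $\{(\theta,\theta'):W(\theta,\theta')\ge\epsilon,\ K_n(\theta,\theta')\le r\}$ are compact, decrease with $n$, and have empty intersection. So they are empty for large $n$. Then (6) gives $\Pr(W(\hat\theta_n,\theta_0)\ge\epsilon)\le e^{1-r/(2C)}$ for every $\theta_0$. As $r$ is arbitrary, 3 follows. The same argument with the first coordinate fixed at $\theta_0$ proves the last statement. $\Box$

**Corollary 1.** By (7), every $\theta\in E$ has $K_n(\theta_0,\theta)\ge\max\{\ln(1/(4\delta)),2/9\}$. Taking $T$ copies multiplies the divergence by $T$. Apply (6). $\Box$

**Corollary 2.** Let $F(\theta)=(f(\theta,y_j)-f(\theta_0,y_j))_j$, and apply Theorem 3 with $(\theta_0,y)$ as the second argument. Least squares gives $\|F(\hat\theta_n)\|\le2\sup_{v\in\mathrm{Dir}(F)}|\langle e,v\rangle|$. By symmetrization,
$$\mathbb E\sup_v\langle e,v\rangle^2\le4\,\mathbb E\sup_v\Big(\sum_j\varsigma_je_jv_j\Big)^2.$$
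Condition on $e$. The vector $(e_jv_j)_j$ is zero or a multiple of a direction for the weights $w_j=e_j$. Its squared length is at most $\sum_je_j^2\sup_vv_j^2$. By (4) and (ii), the right side is $O(D^2\sigma^2)$. Consistency follows from Markov's inequality and the compactness argument above. $\Box$

### A.5 Proofs of Theorem 4 and Corollary 3

A *jet* is a linear functional on smooth functions that is a finite combination of derivatives at finitely many points. Its *length* is the rank of the bilinear form $(g,h)\mapsto\lambda(gh)$, which equals the dimension of $\{g\lambda:g\text{ smooth}\}$. For a signed measure $\eta$, put $|\eta|_N^2=\sum_{r<N}\|\int u^{\otimes r}d\eta\|_2^2$.

**Lemma 3.** *Fix $N$ and a closed ball. Every signed measure $\eta$ with at most $N$ atoms in the ball satisfies $|\eta(g)|\le c\,|\eta|_N\|g\|_{C^{N-1}}$, where $c$ depends only on $N$ and the ball. The weak-$*$ closure $\Lambda$ of the set of such measures with $|\eta|_N=1$ is compact. Each member of $\Lambda$ is a jet of length at most $N$ that is nonzero on some polynomial.*

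*Proof.* The Kergin interpolant of $g$ at the atoms is a polynomial of degree below $N$ that agrees with $g$ there. By its integral formula [Micchelli, 1980], its coefficients are $O(\|g\|_{C^{N-1}})$, uniformly in the atoms. This proves the inequality.

By the Banach-Alaoglu theorem, $\Lambda$ is compact in the dual of $C^{N-1}$, and it is metrizable. Along a convergent sequence we may assume that the atoms converge. The limit is then a distribution with finite support, hence a jet. The rank bound and the normalization pass to the limit. $\Box$

**Lemma 4.** *Let $V_l$ be the span of the PL probabilities of top-$l$ orders, as functions of $u\in\mathbb R^m/\mathbb R\mathbf 1$. A nonzero jet of length at most $l+1\le m$ does not vanish on $V_l$.*

*Proof.* We first record some facts about jets. Suppose that $\lambda$ has order $r$ at a support point $z$. Its *symbol* there is the nonzero form of degree $r$ on the cotangent space given by $P_z(\xi)=\lambda(\chi h^r)$. Here $h(z)=0$, $dh(z)=\xi$, and $\chi$ is a cutoff equal to $1$ near $z$ and $0$ near the other support points. Multiplication by $h$ lowers the order, and turns the symbol into $\partial_\xi P_z/r$.

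It follows that $z$ contributes at least $r+1$ to the length. If $r\ge1$, it contributes at least $r+b$, where $b$ is the dimension of the space of first derivatives of $P_z$. Multiplying $\lambda$ by a function that vanishes at $z$ strictly lowers the length, because it annihilates $\delta_z\in\{g\lambda\}$. Pushing forward under a smooth map does not raise the length.

We use induction on $l$. Let $q_i$ be the probability that $a_i$ is ranked first. The vector $q$ parametrizes the utility space, and $V_1$ consists of the affine functions of $q$. A jet of length at most $2$ involves two point masses, or one point mass and one first derivative there. This settles $l=1$.

Let $l\ge2$, so that $m\ge3$, and suppose that $\lambda$ vanishes on $V_l$. Let $\pi_i$ delete the $i$th utility. If $g$ is a top-$(l-1)$ probability for the remaining alternatives, then $g\circ\pi_i$ and $q_i\cdot(g\circ\pi_i)$ both lie in $V_l$. Let $c$ be a value of $q_i$ on the support of $\lambda$. The pushforward of $(q_i-c)\lambda$ under $\pi_i$ has length at most $l$, so it is zero by induction. That is,
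$$\lambda\big((q_i-c)(g\circ\pi_i)\big)=0\quad\text{for all smooth }g.\tag{8}$$
If $q_i$ takes two values on the support, subtraction gives
$$\lambda(g\circ\pi_i)=0\quad\text{for all smooth }g.\tag{9}$$

The cotangent space at $z$ is $T=\{\xi\in\mathbb R^m:\sum_i\xi_i=0\}$. The differentials of functions of $\pi_i$ form the hyperplane $H_i=\{\xi_i=0\}$. The differential of $q_i$ is proportional to $\nu_i=\mathbf e_i-q(z)$. The $\nu_i$ span $T$, and all their coordinates are nonzero.

An *$i$-partner* of $z$ is another support point with the same image under $\pi_i$. If $z$ has no $i$-partner, we can localize $g$ near $\pi_i(z)$. Then (8) with $c=q_i(z)$ gives $\partial_{\nu_i}P_z=0$ on $H_i$. Likewise (9), when it holds, gives $P_z=0$ on $H_i$.

**Case 1: some $z$ has a partner.** The two points differ in every coordinate of $q$, so (9) holds for all $i$. Suppose that $z$ has $i$-partners for exactly $s$ values of $i$. Since $m\ge3$, partners for different $i$ are distinct, and so are the hyperplanes $H_i$. The symbol $P_z$ vanishes on $m-s$ of these, so its degree is at least $m-s$. The length is then at least $(m-s+1)+s>m$, a contradiction.

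**Case 2: there are no partners.** Suppose first that every support point has order $0$. A single point contradicts $\lambda(1)=0$. With several points, (9) holds for some $i$ and forces $P_z=0$, which is impossible.

So some $z$ has order $r\ge1$. Then $Q=\{\xi:\partial_\xi P_z\equiv0\}$ is a proper subspace of $T$. Suppose that $Q\not\subset H_i$ for some $i$. The polynomial $\partial_{\nu_i}P_z$ is invariant under translation by $Q$ and vanishes on $H_i$, so it vanishes everywhere. Thus $\nu_i\in Q$. As $\nu_i$ lies in no $H_{i'}$, the same argument puts every $\nu_{i'}$ in $Q$. This gives $Q=T$, which is false.

Therefore $Q\subset\bigcap_iH_i=\{0\}$, and $b=m-1\ge2$. This forces $r\ge2$. The length is at least $r+b>m$, a contradiction. $\Box$

**Theorem 4.** Let $\eta_j$ be the image of $G_\theta-G_{\theta'}$ under $A_j$. It has total mass $0$, and at most $2k$ atoms in a fixed ball of $\mathbb R^{m-1}\cong\mathbb R^m/\mathbb R\mathbf 1$. By (1), the contribution of agent $j$ to $K_n$ is comparable to $\Phi(\eta_j)$, where
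$$\Phi(\eta)=\sum_l\phi_l\sum_{o\text{ top-}l}\eta\big(\Pr(o\mid\cdot)\big)^2.$$
Take $N=2k$ in Lemma 3. The function $\Phi$ is continuous on the compact set $\Lambda$, and positive there by Lemma 4. Hence $\Phi(\eta_j)\asymp|\eta_j|_{2k}^2$. Summing over $j$ gives (3), and Theorem 2 gives the last claim. $\Box$

**Corollary 3.** We use $\|x\otimes y+y\otimes x\|\asymp\|x\|\|y\|$.

**"if" direction.** Two distinct distributions with at most two atoms first differ in a moment tensor of some order $r\le3$. If $r=1$, the difference is a vector $u\ne0$. Since the features are bounded, the second condition implies $\sum_j\|A_ju\|^2=\infty$.

Otherwise the means agree. The centered second and third moments of a two-atom distribution have the forms $x\otimes x$ and $s\,x^{\otimes3}$. If $r=2$, the difference is $x\otimes x-y\otimes y=\frac12(u\otimes v+v\otimes u)$, with $u=x-y$ and $v=x+y$ both nonzero. If $r=3$, then $y=\pm x$, and the difference is a nonzero multiple of $x^{\otimes3}$. In every case (3) diverges.

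**"only if" direction.** Scale $u$ and $v$ to be small. The uniform distributions on $\pm(u+v)$ and on $\pm(u-v)$ have zero odd moments. Their second moments differ by $2(u\otimes v+v\otimes u)$, which gives the first condition. The distribution $\frac23\delta_u+\frac13\delta_{-2u}$ and its reflection share their first two moments. Their third moments differ by $4u^{\otimes3}$, which gives the second condition. $\Box$

### A.6 Proof of Theorem 5

Take $\Lambda$ from Lemma 3, for the ball $\mathcal B$ and $N=2k$. Let $h_X(\beta)$ be the probability that $a_1$ is ranked first. We claim that for each $\lambda\in\Lambda$, the analytic function $X\mapsto\lambda(h_X)$ on $\mathbb R^{d\times m}$ is not identically zero. The argument follows Fox et al. [2012].

For $X=[x,0,\dots,0]$ we have $h_X(\beta)=h(\beta\cdot x)$, where $h(s)=e^s/(e^s+m-1)$. For $r\ge1$,
$$h^{(r)}(0)=\frac{z\,E_r(-z)}{(1+z)^{r+1}},\qquad z=\frac1{m-1},$$
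where $E_r$ is the Eulerian polynomial. It has integer coefficients, and its leading and constant coefficients are $1$. Its only possible rational roots are therefore $\pm1$. Since $m\ge3$, every Taylor coefficient of $h$ at $0$ is nonzero. If $\lambda(h_X)$ vanished for all $x$, then $\lambda$ would vanish on all polynomials. This proves the claim.

Each $\lambda\in\Lambda$ thus has $\lambda(h_X)\ne0$ for some $X\in U$. The map $(\lambda,X)\mapsto\lambda(h_X)$ is jointly continuous, by the uniform bound in Lemma 3. By compactness there are $c>0$ and finitely many balls in $U$ such that every $\lambda\in\Lambda$ has $|\lambda(h_X)|\ge c$ throughout one of them. Every report reveals the top alternative, so Pinsker's inequality gives
$$K_n(\theta,\theta')\ge2c^2n_0\,|G_\theta-G_{\theta'}|_{2k}^2.$$

We use two known facts about $k$-atomic distributions. On a fixed interval, if the first $2k-1$ moments differ by at most $\delta$, the Wasserstein distance is $O(\delta^{1/(2k-1)})$ [Wu and Yang, 2020]. In $\mathbb R^d$, the distance is at most $k^2\sqrt d$ times its supremum over one-dimensional projections [Doss et al., 2023]. Hence $W(\theta,\theta')=O\big(|G_\theta-G_{\theta'}|_{2k}^{1/(2k-1)}\big)$, and Theorem 1 gives the upper bound.

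For the lower bound, fix a unit vector $u$. Let $G_\theta$ and $G_{\theta'}$ be the normalized positive and negative parts of $\sum_{i=0}^{2k-1}(-1)^i\binom{2k-1}{i}\delta_{i\epsilon u}$. Each has $k$ atoms, and their distance is at least $\epsilon$. Their first $2k-2$ moments agree, so $|G_\theta-G_{\theta'}|_{2k}=O(\epsilon^{2k-1})$. Lemma 3 and (1) give $K_n=O(n\epsilon^{4k-2})$. Take $\epsilon$ to be a small multiple of $n^{-1/(4k-2)}$ and apply (7). $\Box$

### A.7 Proof of Theorem 6

Covering bounds for polynomial images are known; see Zhang and Kileel [2023]. We need a version for directions that is free of the ambient dimension.

**Lemma 5.** *If $F:\mathbb R^p\to\mathbb R^n$ is polynomial of degree at most $\Delta\ge1$, then for $0<\epsilon\le1$, every $\epsilon$-separated subset of $\mathrm{Dir}(F)$ has at most $(137\Delta/\epsilon)^{2p}$ points.*

*Proof.* Take such a set, of size $N=e^{py}$. A random hyperplane through $0$ separates two given points of the set with probability at least $\epsilon/\pi$. By a union bound, some $s=\lceil2\pi py/\epsilon\rceil+p$ hyperplanes strictly separate all pairs and contain none of the points.

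Warren [1968] showed that $s\ge p$ polynomials of degree at most $\Delta$ in $p$ variables have at most $(4e\Delta s/p)^p$ strict sign patterns. Hence
$$e^y\le4e\Delta\Big(\frac{2\pi y}{\epsilon}+2\Big)\le\frac{16e\pi\Delta}{\epsilon}\,e^{y/2},$$
which gives the bound. $\Box$

Fix the reports. Let $\rho_j(\beta)$ be the PL probability of $O_j$ under $\beta$, divided by its probability under $\beta=0$. It is a product of at most $l$ factors. Each factor is one of the numbers $e^{\beta\cdot x_{ji}}$ divided by an *average* of such numbers. Thus $\rho_j\in[e^{-2lM},e^{2lM}]$, and we may take $H=4lM$ in Lemma 2. Up to an additive constant, $\ell_j(\theta)=\ln\sum_r\alpha_r\rho_j(\beta^{(r)})$.

Replace the following functions by Taylor polynomials, expanding the last two about the right endpoint:

- $e^z$ on $[-M,M]$;
- $1/z$ on $[e^{-M}/2,\,2e^M]$;
- $\ln z$ on $[e^{-2lM}/2,\,2e^{2lM}]$.

Averaging and mixing do not enlarge errors. The remaining operations in the formula for $\psi_j$ enlarge them by a total factor $e^{O(lM)}$. So accuracy $e^{-c\,lM}/n$ in the three approximations, for a large absolute constant $c$, gives $\psi_j$ to within $1/n$. The series converge geometrically, and each reaches this accuracy at degree $e^{O(lM)}\ln(3n)$.

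The result is a polynomial map $F$ in $p=k(d+1)$ variables, of degree $\Delta\le e^{O(lM)}\ln^3(3n)$. By Lemma 5 it satisfies (i) with
$$D=2p\log_3(137\Delta)=O\big(kd\,(lM+\ln\ln(3n))\big).$$
All constants here are absolute, and Lemma 2 completes the proof. $\Box$
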